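# Forward Processes That Prevent Mode Collapse under Guidance: A Sharp Criterion and Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Guidance aligns the samples of a diffusion model with a condition, but strong guidance collapses the modes inside the target class. It has been suggested that a suitable forward process can prevent this. We determine when it does, for Gaussian mixtures and forward processes that use one arbitrary noise schedule on the label directions and another on the within-class directions.

Let $s$ and $\phi(s)$ be the signal levels on these two subspaces, and let $\alpha\in[0,1]$ be the stochasticity of the sampler. For the reverse SDE ($\alpha=1$), all modes are guaranteed to survive arbitrarily strong guidance if and only if $\int_0^1\mathrm d\phi(s)/s<\infty$. For $\alpha<1$, including the probability flow ODE, the condition is $\phi(s)=O(s^{2/(1+\alpha^2)})$. With $o$ in place of $O$, strong guidance recovers the true within-class distribution exactly while the classification confidence tends to one. Every mixture with affinely independent means admits such a process, and one process serves all of its classes. The standard variance exploding (VE), variance preserving (VP) and rectified flow processes all fail the criterion. Using VE on the label directions and VP on the within-class directions satisfies it.

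## 1 Introduction

Classifier guidance (Dhariwal and Nichol, 2021) and classifier-free guidance (Ho and Salimans, 2022) are the usual ways to make a diffusion model follow a condition. Raising the guidance strength $\eta$ improves the classification confidence and reduces diversity. Both effects have been proved in mixture models (Wu et al., 2024; Chidambaram et al., 2024), and they are commonly treated as a trade-off.

The paper *Elucidating Guidance in Variance Exploding Diffusion Models* (cited as [EG]) proposes that the forward process can change this trade-off. It proves a confidence bound for VE models. It also argues, from intuition and simulations, that VE models resist mode collapse because their forward process keeps the modes apart. A rigorous diversity guarantee and the case of rectified flow are left open there. We study the question behind this proposal:

*Which forward processes keep the modes of a class under arbitrarily strong guidance? Can the confidence tend to one with no loss of within-class diversity?*

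### 1.1 Our Contribution

We split $\mathbb R^d$ into a subspace $V$ that determines the label and a subspace $W$ that contains the differences between the modes of a class. Each subspace has its own noise schedule. Standard models use the same schedule on both.

**A Necessary and Sufficient Criterion.** Theorem 4.3 decides, for every pair of schedules and every $\alpha\in[0,1]$, whether mode collapse can occur. Only the high-noise end of the forward process matters. Suppose the signal-to-noise ratio (SNR) on $W$ behaves there like the $p$-th power of the SNR on $V$. Then the reverse SDE needs $p>1$, and the probability flow ODE (PFODE) needs $p\ge2$. Making $W$ noisier by a constant factor is never enough. The rule reverses the intuition of [EG]: the sampler keeps the modes when the forward process *forgets them faster than it forgets the label*.

**Full Confidence with Exact Diversity.** For $\alpha<1$ and $p>2/(1+\alpha^2)$, the within-class part of the guided sample converges, as $\eta\to\infty$, to that of the unguided sample with the same seed. At the same time the confidence tends to one (Theorem 4.4). The sampler is ordinary guidance with a constant weight. For the reverse SDE we give explicit bounds on the mode weights that are uniform in $\eta$, the dimension and the number of modes.

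**The Transition.** Below the threshold we identify the direction of collapse. At the threshold, infinitely strong guidance acts on $W$ as a finite shift of the noise (Theorem 5.1).

## 2 Related Work

**Theory of Guidance.** Wu et al. (2024) prove that guidance raises confidence, and lowers entropy for the PFODE, when each class is one Gaussian. Chidambaram et al. (2024) show that strong guidance produces extreme samples in one dimension. Li and Jiao (2025) analyze the expected reciprocal classifier probability for general data. Our reverse SDE estimate uses the same quantity.

Closest to our diversity results, Jin et al. (2025) and Pfrommer et al. (2026) study multi-modal classes with a Gaussian unconditional model. Jin et al. attribute the loss of weak modes to a displacement acquired at high noise, and this is the effect we quantify. All of these works use a single schedule. A common remedy is to switch guidance off at high noise (Kynkäänniemi et al., 2024). We keep the guidance weight constant and vary the forward process.

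**Design of Forward Processes.** Single-schedule processes are known to be equivalent up to rescaling and time change (Kingma et al., 2021; Karras et al., 2022). Our coordinates are those of stochastic localization (Eldan, 2013; Montanari, 2023). Direction-dependent schedules are also known (Gerdes et al., 2024; Liu et al., 2026; Pang et al., 2026). In particular, Pan et al. (2025) and Qian and Cheng (2026) denoise semantic latents ahead of texture latents. That literature addresses training, sample quality and discretization error. We know of no earlier criterion for a forward process to prevent collapse under guidance.

## 3 Preliminaries

**Target Distribution.** Let $p_*=\sum_{i=1}^Kw_i\mathcal N(\mu_i,I_d)$, with distinct means and positive weights. Each component carries a label. The target label $y$ belongs to a nonempty set $S\subsetneq[K]$ of components, which we call its *modes*. Put $w_S=\sum_{i\in S}w_i$ and $\bar w_i=w_i/w_S$.

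**Forward Process with Two Schedules.** Fix an orthogonal splitting $\mathbb R^d=V\oplus W$ into nonzero subspaces, with projections $P_V,P_W$. On each block $j\in\{V,W\}$, run

$$\mathrm dz_t=-f_j(t)z_t\,\mathrm dt+g_j(t)\,\mathrm dB_t,\qquad 0\le t<T\le\infty,$$

where $f_j,g_j$ are continuous and $g_j>0$ on $(0,T)$. On that block, $z_t\mid z_0\sim\mathcal N(m_jz_0,\sigma_j^2I)$. The *signal level*

$$\lambda_j(t)=\frac{m_j(t)^2}{m_j(t)^2+\sigma_j(t)^2}$$

decreases strictly from $1$, and we assume that it tends to $0$ as $t\to T$. It equals $e^{-2t}$ for VP, $1/(1+t)$ for VE (SMLD), $1/(1+t^2)$ for VE (EDM), and $(1-t)^2/((1-t)^2+t^2)$ for rectified flow.

The *profile* of the process is the increasing homeomorphism $\phi$ of $[0,1]$ with $\lambda_W=\phi(\lambda_V)$. For example, the VE process with $1+\sigma_W^2=(1+\sigma_V^2)^p$ has $\phi(s)=s^p$.

**Guided Reverse Process.** For $\alpha\in[0,1]$, set

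$$\kappa=\frac{1+\alpha^2}2,\qquad\beta=1-\kappa.$$

The guided sampler with exact scores and strength $\eta\ge0$ is

$$\mathrm dx=\Big[fx+\kappa g^2\big((1+\eta)\nabla\log p(x\mid y)-\eta\nabla\log p(x)\big)\Big]\mathrm dt+\alpha g\,\mathrm dB.\tag{1}$$

The coefficients act blockwise. The sampler starts at a forward time $t_0<T$ from $\mathcal N(0,\sigma_j(t_0)^2I)$ on each block, and all terms are evaluated at forward time $t_0-t$.

### 3.1 Guidance Depends Only on the Profile

Let $\Lambda_s=sP_V+\phi(s)P_W$. For $\theta\in\mathbb R^d$ define

$$Z_i(\theta,s)=w_i\exp\big(\langle\theta,\mu_i\rangle-\tfrac12\langle\mu_i,\Lambda_s\mu_i\rangle\big),$$

and let $Z_S,Z_{S^c}$ be the sums over $S$ and its complement. Put

$$a=\sum_{i\in S}\frac{Z_i}{Z_S}\mu_i,\qquad b=\sum_{k\notin S}\frac{Z_k}{Z_{S^c}}\mu_k,\qquad\Delta=a-b,\qquad\ell=\log\frac{Z_S}{Z_{S^c}},\qquad q=\frac1{1+e^\ell}.$$

Thus $q$ is the posterior probability of a wrong label, and $\nabla_\theta\ell=\Delta$. Let $B^V,B^W$ be independent Brownian motions on $V,W$, and set $N_s=B^V(s^{\alpha^2})+B^W(\phi(s)^{\alpha^2})$, with the convention $0^0=1$.

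**Proposition 3.1.** *The equation*

$$\xi_s=N_s+\int_0^s\mathrm d(\Lambda_r^\kappa)\,(a+\eta q\Delta)(\theta_r,r),\qquad\theta_s=\Lambda_s^\beta\xi_s,\tag{2}$$

*has a unique continuous solution on $[0,1]$. As $t_0\to T$, the output of (1) converges in law to $x^\eta:=\xi_1$. Moreover, $x^0\sim p_*(\cdot\mid y)$.*

We study $x^\eta$, using the same noise $N$ for all $\eta$. VP, both VE models and rectified flow have $\phi(s)=s$, so their guided laws coincide. The proof shows that they also coincide at finite horizons with equal terminal signal levels. An observed difference between them must therefore come from the horizon, the initialization, the discretization or the learned score.

## 4 Modes Survive When the Forward Process Forgets Them First

### 4.1 Classification Confidence and Mode Weights

As in Wu et al. (2024), the classification confidence is $\mathcal P(x,y)=1-q(x,1)$. To measure diversity, let $\pi_i(x)=Z_i(x,1)/Z_S(x,1)$ be the posterior of mode $i$ within the class. The *generated weight* of this mode is

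$$\rho_i(\eta)=\mathbb E\,\pi_i(x^\eta),\qquad\text{so that }\rho_i(0)=\bar w_i.$$

**Definition 4.1.** A forward process *maintains* the modes if $\inf_{\eta\ge0}\min_{i\in S}\rho_i(\eta)>0$. It *restores* them if $\rho_i(\eta)\to\bar w_i$ for every $i\in S$ as $\eta\to\infty$.

**Assumption 4.2.** (1) $\mu_i-\mu_j\in W$ for all $i,j\in S$. (2) There are a unit vector $e\in V$ and $\gamma>0$ such that $\langle e,\mu_i-\mu_k\rangle\ge\gamma$ for all $i\in S$ and $k\notin S$.

A splitting with these properties exists exactly when some hyperplane contains the means of the class and has all other means strictly on one side.

Suppose in particular that all the means are affinely independent, which is the generic case when $K\le d+1$. Take $W$ to be the span of the within-class differences of *all* classes. For each class there is an affine function equal to $1$ on its means and $0$ on the others. Its gradient is orthogonal to $W$. Hence this one splitting satisfies Assumption 4.2 for every class and all weights.

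For the negative results, call mode $1\in S$ *dominant* if $|S|\ge2$ and

$$\Big\langle\mu_1-\mu_j,\ \sum_{i\in S}\pi_i\mu_i-\mu_k\Big\rangle>0\qquad(j\in S\setminus\{1\},\ k\notin S)\tag{3}$$

for every probability vector $\pi$ on $S$ such that $\pi_i/\bar w_i\le\pi_1/\bar w_1$ for all $i$. This is an open condition. For orthogonal means of equal norm, the left side is $\|\mu_1\|^2(\pi_1-\pi_j)$, so a unique heaviest mode is dominant.

### 4.2 The Sharp Criterion

All $O(\cdot)$ and $o(\cdot)$ conditions on $\phi$ refer to $s\to0$.

**Theorem 4.3.** *Fix $V$, $W$, a profile $\phi$ and $\alpha\in[0,1]$. Consider all mixtures that satisfy Assumption 4.2.*

1. *Let $\alpha=1$. The process maintains the modes of every such mixture if and only if*
$$\int_0^1\frac{\mathrm d\phi(s)}s<\infty.$$
*No profile restores the modes of every such mixture.*
2. *Let $\alpha<1$. The process maintains the modes of every such mixture if and only if*
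$$\phi(s)=O\big(s^{2/(1+\alpha^2)}\big).$$
*It restores the modes of every such mixture if and only if $\phi(s)=o\big(s^{2/(1+\alpha^2)}\big)$.*
3. *If the condition for maintaining fails, every such mixture in which mode $1$ is dominant collapses completely: $\limsup_{\eta\to\infty}\rho_1(\eta)=1$. This is a limit if $\alpha=1$ or $\phi(s)^\kappa/s\to\infty$. In particular, it is a limit for every single-schedule process.*

Table 1 applies the theorem to the three schedules compared in [EG].

| Schedule on $V$ | SMLD on $W$ | EDM on $W$ | VP on $W$ |
|---|---|---|---|
| VE (SMLD) | collapses | maintains; restores if $0<\alpha<1$ | maintains; restores if $\alpha<1$ |
| VE (EDM) | collapses | collapses | maintains; restores if $\alpha<1$ |
| VP | collapses | collapses | collapses |

*Table 1: Behavior under strong guidance. "Collapses" has the meaning of part 3. Standard models lie on the diagonal.*

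The proof tracks the total guidance spent on $W$,

$$M_s=\int_0^s\eta\,q_r\,\mathrm d(\phi(r)^\kappa),\qquad q_r=q(\theta_r,r).\tag{4}$$

Strong guidance settles the label at signal level $s\approx1/\eta$. For $\alpha<1$, the unguided drift then amplifies this lead, $q_s$ decays rapidly, and guidance switches itself off. This suggests $M_1\approx\eta\,\phi(1/\eta)^\kappa$. The reverse SDE has no such amplification, and $\eta q_s$ stays of order $1/s$. This leads to the integral test.

### 4.3 Fast Convergence without Loss of Diversity

Let $D=\max_{i,j\in[K]}\|P_W(\mu_i-\mu_j)\|$.

**Theorem 4.4.** *Suppose Assumption 4.2 holds.*

1. *Let $\alpha=1$. For every profile and every $\eta\ge0$,*
$$\mathbb E[1-\mathcal P(x^\eta,y)]\le\frac1{w_S(1+\gamma^2\eta)},\qquad\sum_{i\in S}|\rho_i(\eta)-\bar w_i|\le\frac{D^2}{w_S}\int_0^1\frac{\eta\,\mathrm d\phi(s)}{1+\gamma^2\eta s}.$$
*For $\phi(s)=s^2$, moreover,*
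$$\sup_{\eta\ge0}\sum_{i\in S}|\rho_i(\eta)-\bar w_i|\le\frac{41D^2}{\gamma^4\sqrt{w_S}}.$$
2. *Let $\alpha<1$ and $\phi(s)=O(s^p)$ with $p>1$. There are $c,C>0$ such that for all $\eta\ge1$,*
$$\mathbb E[1-\mathcal P(x^\eta,y)]\le Ce^{-c\eta^\beta},\qquad\mathbb E\|P_W(x^\eta-x^0)\|\le C\eta^{1-p\kappa}.$$

For example, take orthogonal means of norm $R$, with a unique heaviest mode in the class. Then $D^2\le2R^2$ and we may take $\gamma=R/\sqrt{|S|}$. With any single schedule, the reverse SDE loses every mode but one as $\eta\to\infty$. With $\phi(s)=s^2$, its total weight error is at most $82|S|^2/(R^2\sqrt{w_S})$ at every guidance strength.

A VE schedule on $V$ together with VP on $W$ has $\phi(s)=O(s^p)$ for every $p$. This gives the following consequence.

**Corollary 4.5.** *Take any mixture with affinely independent means and at least two classes. Let $W$ be the span of the within-class differences. Use VE (SMLD or EDM) on $W^\perp$ and VP on $W$, and let $\alpha<1$. For every class, the expected confidence error and the Wasserstein-1 distance between the generated and true $W$-marginals both decay faster than every power of $\eta$.*

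In this regime the within-class distortion vanishes both at $\eta=0$ and as $\eta\to\infty$. Restoration also holds at finite horizons that satisfy $\eta\lambda_V(t_0)\to0$. For VE this means $\sigma_V(t_0)^2\gg\eta$ (Remark C.2).

## 5 The Phase Transition and the Role of the Assumption

Let $\alpha<1$ and $F(\theta)=(q\Delta)(\theta,0)$. On the time scale $\tau=\eta s$, the start of the sampler is described by a deterministic path in $V$:

$$\zeta(\tau)=\int_0^\tau P_VF(\vartheta(r))\,\mathrm d(r^\kappa),\qquad\vartheta(\tau)=\tau^\beta\zeta(\tau).\tag{5}$$

**Theorem 5.1.** *Suppose Assumption 4.2 holds, $\alpha<1$, and $\phi(s)/s^p\to1$ for some $p>1$. The integral*

$$v=\int_0^\infty P_WF(\vartheta(\tau))\,\mathrm d(\tau^{p\kappa})$$

*converges, and the following hold almost surely as $\eta\to\infty$.*

1. *If $p<1/\kappa$, then $\eta^{p\kappa-1}P_Wx^\eta\to v$. Hence $\rho_i(\eta)\to0$ for every mode that does not maximize $\langle v,\mu_i\rangle$ over $S$.*
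2. *If $p=1/\kappa$, then $P_Wx^\eta$ converges to the $W$-part of the unguided output driven by $N+v$.*
3. *If $p>1/\kappa$, then $P_Wx^\eta\to P_Wx^0$.*

Suppose there are two classes and both have their differences in $W$. Then $P_W\Delta(\cdot,0)$ is constant on $V$, so $v$ is a positive multiple of the projected difference of the class means. A tie between two given modes is a nontrivial affine condition on the within-class weights. Thus, in part 1, the class collapses to a single mode for almost all weights.

Neither part of Assumption 4.2 can simply be removed.

**Proposition 5.2.**

1. *Assume only Assumption 4.2(2), and let $\alpha<1$ and $\phi(s)=o(s)$. If the modes are maintained, then some hyperplane contains the means of the class and has all other means strictly on one side.*
2. *Let $e\in V$ and $u\in W$ be unit vectors. Let the class have means $\mu_1=u$ and $\mu_2=0$, and let the other means be $\pm e-u$. Then $\rho_1(\eta)\to1$ for every profile and every $\alpha$.*

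Part 2 is a two-mode version of the center class of Wu et al. (2024) and [EG].

## 6 Conclusion

Replacing one scalar schedule by another does not affect mode collapse in continuous time. The relative speed at which the forward process erases modes and labels does, and Theorem 4.3 gives the exact threshold. Beyond it, samplers with $\alpha<1$ reach full confidence and recover the true within-class distribution.

**Future work and limitation.** We assume exact scores, continuous time and a common covariance, and we report no experiments. The splitting must be adapted to the data. The $V$-marginal is not preserved, since the gain in confidence comes from moving it. Classifying noncommuting matrix schedules remains open, as does the effect of discretization on the thresholds.

# Appendix

Throughout, $R=\max_i\|\mu_i\|$ and $N^*=\sup_s\|N_s\|$. Subscripts $V$ and $W$ denote projections. Constants $c,C>0$ are deterministic. They may depend on the mixture, the splitting, $\phi$ and $\alpha$, but not on $\eta$.

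The functions $a,\Delta,q$ are bounded and have bounded derivatives in $(\log Z_i)_i$. They are therefore globally Lipschitz in $(\theta,\Lambda_s)$. The $W$-block of (2) reads

$$\xi_{W,s}=N_{W,s}+\int_0^sa_W\,\mathrm d(\phi^\kappa)+G_s,\qquad G_s=\int_0^s\Delta_W\,\mathrm dM,\qquad\|G_s\|\le DM_s.\tag{6}$$

## A The Normal Form and a Coupling Lemma

**Proof of Proposition 3.1.** Work blockwise and drop the block index. Given component $i$, the forward state has law $\mathcal N(m\mu_i,(m^2+\sigma^2)I)$. The posterior weights are therefore proportional to $Z_i(\theta,s)$, where $\theta=\lambda x/m$ and $s=\lambda_V$. The guided score is $(m\tilde a-x)/(m^2+\sigma^2)$, where $\tilde a=a+\eta q\Delta$.

In forward time, $m'=-fm$ and $(\sigma^2/m^2)'=g^2/m^2$. In reverse time this gives $\mathrm d\lambda=\lambda^2(g/m)^2\mathrm dt$, and $\bar x=x/m$ satisfies

$$\mathrm d\bar x=\kappa(\tilde a-\bar x)\frac{\mathrm d\lambda}\lambda+\alpha\frac gm\,\mathrm dB.$$

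Hence $\xi=\lambda^\kappa\bar x$ has drift $\tilde a\,\mathrm d(\lambda^\kappa)$ and quadratic variation $\alpha^2\lambda^{2\kappa-2}\mathrm d\lambda=\mathrm d(\lambda^{\alpha^2})$ per coordinate. This is the differential form of (2) on $[s_0,1]$, where $s_0=\lambda_V(t_0)$. At $s=1$ we have $\xi=x$.

The initialization corresponds to $\xi_{s_0}=(I-\Lambda_{s_0})^{1/2}N_{s_0}$. Starting from the true conditional marginal instead corresponds to $\xi_{s_0}=N_{s_0}+\Lambda_{s_0}^\kappa\mu_J$, with an independent index $J\sim\bar w$.

The integrand of (2) is bounded and Lipschitz, and its integrators are continuous and of finite variation. Picard iteration gives a unique solution for each noise path. Its value at $s_0$ and both initial values above are $N_{s_0}+o(1)$ as $s_0\to0$. By Grönwall's inequality, both outputs converge to $\xi_1$. For $\eta=0$, the sampler started from the true conditional marginal has output law $p_*(\cdot\mid y)$ (Song et al., 2020). ∎

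**Lemma A.1.** *Under Assumption 4.2(1), $\|P_W(x^\eta-x^0)\|\le De^{D^2}M_1$. With $C_D=D^2e^{D^2}$,*

$$|\rho_i(\eta)-\bar w_i|\le C_D\,\mathbb EM_1,\qquad\rho_i(\eta)\ge\bar w_i\exp(-C_D\,\mathbb EM_1/\bar w_i).$$

**Proof.** The within-class posterior, and hence $a_W$, does not depend on $\theta_V$. The Jacobian of $a_W$ in $\theta_W$ is a posterior covariance, which has norm at most $D^2$. Subtract (6) at $\eta=0$ from (6) and apply Grönwall's inequality to get the first claim.

Both $\pi_i$ and $\log\pi_i$ are $D$-Lipschitz functions of $x_W$. This gives the second claim, and also $\rho_i(\eta)\ge\mathbb E[\pi_i(x^0)e^{-C_DM_1}]$. The last claim follows from Jensen's inequality under the probability density $\pi_i(x^0)/\bar w_i\le1/\bar w_i$. ∎

## B Guarantees for the Reverse SDE

**Proof of Theorem 4.4(1) and of sufficiency in Theorem 4.3(1).** For $\alpha=1$ we have $\mathrm d\theta=\mathrm d\Lambda\,(a+\eta q\Delta)+\mathrm dN$, and $N$ has covariation $\Lambda$. Itô's formula gives $\mathrm dZ_i=Z_i\langle\mu_i,\mathrm d\theta\rangle$. Consequently,

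$$\mathrm d\ell=\big(\tfrac12+\eta q\big)\mathrm dA+\mathrm dL,\qquad\mathrm dL=\langle\Delta,\mathrm dN\rangle,\qquad\mathrm dA=\mathrm d\langle L\rangle=\langle\Delta,\mathrm d\Lambda\,\Delta\rangle.\tag{7}$$

Assumption 4.2(2) gives $\gamma^2\mathrm ds\le\mathrm dA\le4R^2\mathrm d(s+\phi)$. For fixed $\eta$ the coefficients in (7) are bounded. So $\ell$ has all exponential moments, and the stochastic integrals below are martingales.

*Confidence.* The odds $O=e^{-\ell}$ satisfy

$$\mathrm dO=-\eta\frac{O^2}{1+O}\,\mathrm dA-O\,\mathrm dL.$$

Thus $n(s)=\mathbb EO_s$ is nonincreasing, and $1+n\le1+n(0)=1/w_S$. The function $x^2/(1+x)$ is convex, so Jensen's inequality gives $\mathrm dn\le-\eta\gamma^2w_Sn^2\,\mathrm ds$. Integrating, and using $1/n(0)\ge w_S$,

$$\mathbb Eq_s\le\mathbb EO_s\le\frac1{w_S(1+\gamma^2\eta s)}.\tag{8}$$

At $s=1$ this is the confidence bound. It also gives $\mathbb EM_1\le(w_S\gamma^2)^{-1}\int_0^1\mathrm d\phi/s$. By Lemma A.1, the modes are maintained when this integral is finite.

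*Weights.* Along the path, $\pi_i=Z_i/Z_S$ satisfies

$$\mathrm d\pi_i=\pi_i\langle\mu_i-a,\ \eta q\,\mathrm d\Lambda\,\Delta+\mathrm dN\rangle.$$

The vector $\mu_i-a$ lies in $W$ and has norm at most $D$. Taking expectations and summing gives $\sum_i|\rho_i-\bar w_i|\le D^2\,\mathbb EM_1$. Now apply (8).

*The case $\phi(s)=s^2$.* The process $U=\sqrt{\eta O}$ satisfies

$$\mathrm dU=-U\big(\tfrac18+\tfrac12\eta q\big)\mathrm dA-\tfrac12U\,\mathrm dL.$$

The term $\frac18$, together with (8), gives

$$\mathbb EU_r\le e^{-\gamma^2r/16}\,\mathbb EU_{r/2}\le e^{-\gamma^2r/16}\sqrt{2/(w_S\gamma^2r)}.$$

Also, $U\ge\sqrt{\eta q}$ and $\frac18+\frac12\eta q\ge\frac12\sqrt{\eta q}$. Hence $\mathbb E\int_r^1\eta q_s\,\mathrm ds\le2\gamma^{-2}\,\mathbb EU_r$. It follows that

$$\mathbb EM_1=2\int_0^1\mathbb E\int_r^1\eta q_s\,\mathrm ds\,\mathrm dr\le\frac{4\sqrt2}{\gamma^3\sqrt{w_S}}\int_0^\infty\frac{e^{-\gamma^2r/16}}{\sqrt r}\,\mathrm dr=\frac{16\sqrt{2\pi}}{\gamma^4\sqrt{w_S}}.$$

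Finally, $16\sqrt{2\pi}<41$. ∎

## C Guarantees for Less Stochastic Samplers

In this section $\alpha<1$, so $0<\beta\le\frac12$. For $c>0$, let $\nu$ be the probability measure on $(0,\infty)$ with tail $e^{-c\tau^\beta}$. It has all moments. By Fubini's theorem,

$$\mathcal I(\eta):=\eta\int_0^1e^{-c(\eta s)^\beta}\mathrm d(\phi^\kappa)=\eta\int\phi\big(\min\{\tau/\eta,1\}\big)^\kappa\,\nu(\mathrm d\tau).\tag{9}$$

Direct bounds and dominated convergence give:

- (a) If $\phi=o(s)$, then $\eta^{-\beta}\mathcal I(\eta)\to0$.
- (b) If $\phi=O(s^p)$, then $\mathcal I(\eta)\le C\eta^{1-p\kappa}$ for all $\eta>0$.
- (c) If $\phi^\kappa=o(s)$, then $\mathcal I(\eta)\to0$.

Define $H(\theta)=\max_{i\in S}\langle\theta,\mu_i\rangle-\max_{k\notin S}\langle\theta,\mu_k\rangle$. This function is positively homogeneous and $2R$-Lipschitz.

**Lemma C.1 (guidance switches itself off).** *Assume Assumption 4.2(2) and $\phi(s)=o(s)$. There are $c,C,\varepsilon,\eta_0>0$ such that, whenever $\eta\ge\eta_0$ and $N^*\le\varepsilon\eta^\beta$,*

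$$q_s\le Ce^{-c(\eta s)^\beta}\qquad\text{for all }s\in[0,1].\tag{10}$$

*After enlarging $C$, the same bound holds for $\mathbb Eq_s$ for every $\eta\ge0$. Moreover, $\eta^{-\beta}x^\eta\to z$ almost surely, for a deterministic $z\in V$ with $H(z)>0$.*

**Proof.** There is a constant $C_0$ such that, for all $\theta$ and $s$,

$$|\ell(\theta,s)-H(\theta)|\le C_0,\qquad|\langle\theta,\Delta(\theta,0)\rangle-\ell(\theta,0)|\le C_0.\tag{11}$$

The first bound compares a finite sum with its largest term. For the second, note that at $s=0$

$$\langle\theta,a\rangle-\log Z_S=\sum_{i\in S}\frac{Z_i}{Z_S}\log\frac{Z_i}{Z_Sw_i},$$

which is bounded. The same holds for $S^c$.

*Step 1: the limiting path.* Equation (5) has a unique global solution, and $\vartheta'=\beta\vartheta/\tau+\kappa P_VF(\vartheta)$. Put $l(\tau)=\ell(\vartheta(\tau),0)$. By (11) and $\|\Delta_V\|\ge\gamma$,

$$\frac{\mathrm d}{\mathrm d\tau}\Big[\tau^{-\beta}(l-C_0)\Big]\ge\frac{\kappa\gamma^2\tau^{-\beta}}{1+e^l}>0.$$

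Suppose $l\le C_0$ for all $\tau$. The right side would then have infinite integral over $[1,\infty)$ while the bracket stayed nonpositive, which is impossible. So the bracket becomes positive, and it keeps increasing. Hence $l(\tau)\ge c_1\tau^\beta$ for large $\tau$, with $c_1>0$.

It follows that $\|F(\vartheta(\tau))\|\le2Re^{-c_1\tau^\beta}$ for large $\tau$. Therefore $\zeta(\tau)$ converges to some $z\in V$. By (11), $H(z)=\lim\tau^{-\beta}l(\tau)>0$.

*Step 2: bounded rescaled times.* For $0<\tau\le\eta$, put $s=\tau/\eta$ and $X(\tau)=\tau^{-\beta}\theta_s$. Since $\phi(s)\le Cs$, equations (2) and (6) give

$$X_V(\tau)=\eta^{-\beta}\Big(N_{V,s}+\int_0^sa_V\,\mathrm d(r^\kappa)\Big)+\int_0^\tau(q\Delta_V)(\theta_{r/\eta},r/\eta)\,\mathrm d(r^\kappa),\tag{12}$$

$$\|X_W(\tau)\|\le C\eta^{-\beta}(N^*+R+DM_s).\tag{13}$$

Fix $\tau_1<\infty$. Using only $q\le1$, we have $\|\theta_{W,s}\|\le\phi(s)^\beta(N^*+R)+D\eta\phi(s)$. Also $\eta\phi(\tau_1/\eta)\to0$ and $\Lambda_{\tau_1/\eta}\to0$. Comparing (12) with (5) by Grönwall's inequality yields

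$$\sup_{\tau\le\tau_1}\big(\|X_V(\tau)-\zeta(\tau)\|+\|\theta_{W,\tau/\eta}\|\big)\le C_{\tau_1}\eta^{-\beta}N^*+o(1),\tag{14}$$

where the $o(1)$ term is deterministic.

*Step 3: all later times.* Set $c=H(z)/2$ and take any $0<\delta\le H(z)/(16R)$. If $\|X(\tau)-z\|\le4\delta$, then $H(X(\tau))\ge c$. By (11), this implies

$$q_{\tau/\eta}\le e^{C_0-c\tau^\beta}.\tag{15}$$

Choose $\tau_1$ so large that

$$\|\zeta(\tau_1)-z\|\le\delta,\qquad2R\int_{\tau_1}^\infty e^{C_0-c\tau^\beta}\mathrm d(\tau^\kappa)\le\delta/2.$$

Suppose $N^*\le\varepsilon\eta^\beta$, with $\varepsilon$ small and $\eta$ large in terms of $\delta$ and $\tau_1$. By (14), $\|X_V(\tau_1)-z\|\le2\delta$ and $\|X_W(\tau_1)\|\le\delta/2$.

Let $\tau_2\le\eta$ be maximal such that $\|X-z\|\le4\delta$ on $[\tau_1,\tau_2]$. Then (15) holds on this interval. On all of $[0,\tau_2]$ we therefore have $q_{\tau/\eta}\le C_1e^{-c\tau^\beta}$, where $C_1=e^{C_0+c\tau_1^\beta}$. In particular, $M_{\tau_2/\eta}\le C_1\mathcal I(\eta)$.

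For $\tau\in[\tau_1,\tau_2]$, (13) and (a) now give $\|X_W(\tau)\|\le\delta/2$. Equations (12) and (15) give

$$\|X_V(\tau)-X_V(\tau_1)\|\le\eta^{-\beta}(2N^*+R)+\delta/2\le\delta.$$

Thus $\|X-z\|\le\frac72\delta$ on $[\tau_1,\tau_2]$. By continuity, $\tau_2=\eta$. This proves (10).

The Gaussian tail of a Brownian maximum gives $\mathbb P(N^*>\varepsilon\eta^\beta)\le Ce^{-c'\eta^{2\beta}}\le C'e^{-c\eta^\beta}$. This proves the bound in expectation for $\eta\ge\eta_0$. For $\eta<\eta_0$, use $q\le1$.

Finally, almost surely $N^*\le\varepsilon\eta^\beta$ for all large $\eta$. Since $\delta$ can be arbitrarily small, $\eta^{-\beta}x^\eta=X(\eta)\to z$. ∎

**Proof of Theorem 4.4(2) and of sufficiency in Theorem 4.3(2).** In each case $\phi=o(s)$, because $p>1$ and $1/\kappa>1$. Lemma C.1 at $s=1$ gives the confidence bound. It also gives $\mathbb EM_1\le C\mathcal I(\eta)$. Combine this with Lemma A.1. The rate follows from (b), maintaining follows from (b) with $p=1/\kappa$, and restoring follows from (c). ∎

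**Remark C.2 (finite horizon).** Suppose $\phi^\kappa=o(s)$ and the sampler starts at $s_0=o(1/\eta)$. By Appendix A, it solves (2) with the drift switched off on $[0,s_0]$ and with $N_s$ replaced by $N_s-(I-(I-\Lambda_{s_0})^{1/2})N_{s_0}$. The new noise has supremum at most $2N^*$. The missing drift adds $O((\eta s_0)^\kappa)=o(1)$ to (14), and Step 3 is unchanged. The first bound of Lemma A.1 gains the term $e^{D^2}(R\phi(s_0)^\kappa+\phi(s_0)N^*)$, whose mean tends to zero. So the confidence still tends to one and the modes are still restored.

## D Necessity of the Criterion

Put

$$\omega(s)=\sup_{r\le s}\big(\|\Lambda_r^\beta N_r\|+r+\phi(r)\big).$$

This random function does not depend on $\eta$. Almost surely $\omega(1)<\infty$ and $\omega(s)\to0$ as $s\to0$.

**Lemma D.1.**

1. *Let $\alpha<1$, and define $s_\eta$ by $s_\eta+\phi(s_\eta)=1/\eta$. Almost surely, for all large $\eta$,*
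$$M_{s_\eta}\ge\frac c{s_\eta/\phi(s_\eta)^\kappa+\phi(s_\eta)^\beta}.$$
2. *Let $\alpha=1$, $\eta>0$ and $\psi(s)=1/\eta+s+\phi(s)$. For $0<s_0\le1$,*
$$\mathbb E[1/M_{s_0}]\le C/J_\eta(s_0),\qquad J_\eta(s_0)=\int_0^{s_0}\frac{\mathrm d\phi}\psi.$$

**Proof.** (1) For $s\le s_\eta$, equation (2) gives

$$\|\theta_s\|\le C\omega(s)+2R\eta(s+\phi(s))\le C\omega(s_\eta)+2R.$$

So for large $\eta$ we have $q_s\ge c$ on $[0,s_\eta]$. Hence $M_{s_\eta}\ge c\eta\phi(s_\eta)^\kappa$, which is the stated bound.

(2) By (7), $\mathrm de^\ell=(e^\ell+\eta(1-q))\,\mathrm dA+e^\ell\,\mathrm dL$. Since $\mathrm dA\le4R^2\mathrm d(s+\phi)$, Grönwall's inequality gives $\mathbb Ee^{\ell_s}\le C(1+\eta(s+\phi(s)))$. Hence $\mathbb E[1/(\eta q_s)]\le C\psi(s)$. By Cauchy–Schwarz,

$$\frac{J_\eta(s_0)^2}{M_{s_0}}\le\int_0^{s_0}\frac{\mathrm d\phi}{\eta q\,\psi^2}.$$

The right side has expectation at most $CJ_\eta(s_0)$. ∎

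**Proof of Theorem 4.3(3).** We first find a deterministic sequence $\eta\to\infty$ along which

$$M_{s_0}\to\infty\text{ in probability, for every fixed }s_0>0.\tag{16}$$

For $\alpha<1$, failure of the condition means $\limsup_{s\to0}\phi(s)^\kappa/s=\infty$. Every small $s$ equals $s_\eta$ for some $\eta$, so Lemma D.1(1) gives (16). No subsequence is needed if $\phi(s)^\kappa/s\to\infty$.

For $\alpha=1$, we claim that $\int_0^{s_0}\mathrm d\phi/(s+\phi)=\infty$. Otherwise

$$\frac{\phi(s)}{s+\phi(s)}\le\int_0^s\frac{\mathrm d\phi(r)}{r+\phi(r)}\to0.$$

Then $\phi(s)\le s$ near zero, and $\int_0^1\mathrm d\phi/s$ would be finite. This proves the claim. By monotone convergence $J_\eta(s_0)\to\infty$, and Lemma D.1(2) gives (16) without a subsequence.

Now let $d_j=\mu_1-\mu_j\in W$ for $j\in S\setminus\{1\}$. Along the path, put

$$Y_j(s)=\log\frac{Z_1/w_1}{Z_j/w_j},\qquad\text{so that }Y_j(0)=0.$$

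By (6),

$$\big|Y_j(s)-\phi(s)^\beta\langle G_s,d_j\rangle\big|\le C\omega(s).$$

The vector $b$ is a convex combination of the means outside $S$. So (3) and compactness give $\varepsilon,c>0$ such that $\langle\Delta,d_j\rangle\ge c$ for all $j$ whenever $\min_jY_j\ge-\varepsilon$. Up to the first time that $\min_jY_j=-\varepsilon$, we therefore have

$$Y_j(s)\ge c\,\phi(s)^\beta M_s-C\omega(s).\tag{17}$$

Fix $n>0$ and $s_0>0$, and consider the event

$$C\omega(s_0)<\varepsilon,\qquad c\,\phi(s_0)^\beta M_{s_0}\ge C\omega(1)+n.$$

On this event, the right side of (17) exceeds $-\varepsilon$ on $[0,s_0]$ and is at least $n$ on $[s_0,1]$. So the level $-\varepsilon$ is never reached, and $Y_j(1)\ge n$ for all $j$.

By (16), the probability of the event tends to one if we first let $\eta\to\infty$ along the sequence and then let $s_0\to0$. Since $n$ is arbitrary, $\pi_1(x^\eta)\to1$ in probability. Hence $\rho_1(\eta)\to1$ along the sequence. ∎

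**Proof of necessity in Theorem 4.3(1) and (2).** Take unit vectors $u\in W$ and $e\in V$. Let $S=\{1,2\}$ and

$$\mu_1=u,\qquad\mu_2=0,\qquad\mu_3=-u-e.$$

Assumption 4.2 holds, and mode $1$ is dominant for all weights. Part 3 therefore shows that the conditions for maintaining are necessary.

For restoring, use the same mixture and put $\delta_s=\langle u,\xi^\eta_s-\xi^0_s\rangle$. The quantity $\langle u,a\rangle$ is an increasing Lipschitz function of $\langle u,\theta\rangle$, and $\langle u,\Delta\rangle\ge1$. By (6),

$$\mathrm d\delta=k_s\delta\,\mathrm d(\phi^\kappa)+\langle u,\Delta\rangle\,\mathrm dM,\qquad\delta_0=0,$$

for some bounded $k_s\ge0$. Variation of constants gives $\delta_1\ge M_1$. Thus

$$\rho_1(\eta)-\bar w_1\ge\mathbb E\big[\pi_1(x^0+M_1u)-\pi_1(x^0)\big].$$

The function $\pi_1$ is strictly increasing along $u$, and $x^0$ does not depend on $\eta$. So restoring forces $M_1\to0$ in probability.

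For $\alpha<1$, Lemma D.1(1) then forces $\phi(s)^\kappa=o(s)$. For $\alpha=1$ and $\eta\ge1$, we have $J_\eta(1)\ge\frac13$. Lemma D.1(2) then bounds $\mathbb E[1/M_1]$ uniformly, so $M_1$ cannot tend to zero. ∎

## E Proofs for Section 5

**Proof of Theorem 5.1.** Step 1 of Lemma C.1 shows that the integral defining $v$ converges. Put $\Psi_\eta(\tau)=(\eta^p\phi(\tau/\eta))^\kappa$ for $\tau\le\eta$. Then $\Psi_\eta(\tau)\to\tau^{p\kappa}$ and $\Psi_\eta(\tau)\le C\tau^{p\kappa}$. For $s>0$,

$$\eta^{p\kappa-1}G_s=\int_0^{\eta s}(q\Delta_W)(\theta_{\tau/\eta},\tau/\eta)\,\mathrm d\Psi_\eta(\tau).$$

Fix a noise path. By (14), the integrand converges locally uniformly to $P_WF(\vartheta(\tau))$. By (10), it is bounded by $Ce^{-c\tau^\beta}$ for large $\eta$. The polynomial bound on $\Psi_\eta$ then makes the tails uniformly small. Hence

$$\eta^{p\kappa-1}G_s\to v\quad\text{for every }s>0,\qquad M_1=O(\eta^{1-p\kappa}).$$

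Part 1 follows from $\|P_Wx^\eta-G_1\|\le N^*+R$. Part 3 follows from Lemma A.1.

For part 2, let $\tilde\xi$ be the unguided solution driven by $N+v$, and put $h_s=\xi_{W,s}-\tilde\xi_{W,s}-(G_s-v)$. By (6),

$$\|h_s\|\le D^2\int_0^s\big(\|h_r\|+\|G_r-v\|\big)\,\mathrm d(\phi^\kappa).$$

Here $G_r\to v$ boundedly for every $r>0$. Dominated convergence and Grönwall's inequality give $h_1\to0$, so $P_Wx^\eta\to\tilde\xi_{W,1}$. ∎

**Proof of Proposition 5.2.** (1) By Lemma C.1, $\eta^{-\beta}x^\eta\to z$ with $H(z)>0$. A mode that does not maximize $\langle z,\mu_i\rangle$ over $S$ has $\rho_i(\eta)\to0$. If the modes are maintained, $\langle z,\mu_i\rangle$ is therefore constant on $S$. Since $H(z)>0$, it is strictly smaller at every other mean.

(2) Here $1\le\langle u,\Delta\rangle\le2$. So (6) gives

$$|\langle u,\theta_s\rangle|\le N^*+1+2M_1,\qquad\langle u,x^\eta\rangle\ge M_1-N^*.$$

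One of the two numbers $\pm\langle e,\theta\rangle$ is nonnegative, so $q(\theta,s)\ge ce^{-2|\langle u,\theta\rangle|}$ for all $\theta$ and $s$. Substituting in (4),

$$M_1\ge c\eta\exp\big(-2(N^*+1+2M_1)\big).$$

Hence $M_1\to\infty$ almost surely. It follows that $\langle u,x^\eta\rangle\to\infty$ and $\rho_1(\eta)\to1$. ∎
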